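\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\spara}[1]{\medskip\noindent{\bf #1}}

\title{A Sharp History Threshold for Winner-Take-All\\ Computation on Firing Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long a spiking neuron must remember its inputs if a network is to pick the fastest of $n$ noisy spike trains, hold that choice for $t_s$ steps, and recover from any perturbation. We work in the stochastic spiking model of Lynch, Musco and Parter, who suggested that a \emph{history period} might allow this non-binary winner-take-all (WTA) problem to be solved with few auxiliary neurons. For rates that lie in fixed separated bands and polynomial $t_s$, we find the history needed, including its leading constant. With two bands separated by the gap $(a,b)$, it is
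\[
h^*=\max\left\{\frac{\ln (nt_s)}{D(b\|a)},\ \frac{\ln t_s}{D(a\|b)}\right\},
\]
where $D$ is the Kullback--Leibler divergence. With history $(1+\epsilon)h^*$, a constant number of auxiliary neurons gives the optimal convergence time $\Theta(\log n)$. With history $(1-\epsilon)h^*$, every network with $n^{1-\Omega(1)}$ auxiliary neurons needs time $n^{\Omega(1)}$. We also find the exact polynomial exponent below the threshold. It is attained with a constant number of auxiliary neurons and, for bands of positive width, cannot be improved with $n^{o(1)}$ of them. The lower bounds allow arbitrary connections and arbitrary real weights.
\end{abstract}

\section{Background and Introduction to Results}

A neural circuit can store evidence in two places. Each neuron integrates the spikes it received over a short window, and the network as a whole can keep information in the activity of auxiliary neurons. In this work we study how far the second kind of memory can replace the first. We do so for winner-take-all, a basic selection primitive of neural computation \cite{Maa00}.

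\subsection{Spiking Neural Networks}

We use the model of Lynch, Musco and Parter \cite{LMP17a,LMP19}. Neurons are noisy threshold units that update synchronously, and each is either excitatory or inhibitory. In the version with \emph{history period} $h$, introduced in \cite{LMP19}, the potential of a neuron is a weighted sum of the spikes of the last $h$ steps. Networks must be self-stabilizing: from any state they have to reach a correct output within $t_c$ steps, and then keep it for $t_s$ steps.

\subsection{The Winner-Take-All Problem}

A WTA network has $n$ inputs and $n$ matching outputs, and must end up with one firing output whose input is among the most active. In the binary problem, each input fires always or never. Two inhibitors then give expected convergence time $O(\log n)$ \cite{LMP17a,LMP19}. Lower bounds for restricted classes of networks appear in the same papers, and sharper ones have recently been reported in \cite{Sen26}.

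Real inputs are noisy, and differ in their firing \emph{rates}. For this non-binary problem, \cite{LMP17c} gives a network with $O(n\log n)$ auxiliary neurons. Section 6.1.2 of \cite{LMP19} suggests that a history period may permit much smaller networks, and leaves the question open.

The closest earlier work is by Su, Chang and Lynch \cite{SCL19}. For Bernoulli inputs with rates in a fixed finite set, they show that the optimal decision time is $\Theta(\log n)$. Their circuit starts from rest, has outputs that inhibit one another directly, and gives each neuron a memory of $\Theta(\log n)$ steps. This memory is a sufficient condition in their work, and they note that it could be supplied by chains of auxiliary neurons. Kriener, Chaudhuri and Fiete \cite{KCF17} study the speed of noisy WTA in continuous rate models. Hitron, Musco and Parter \cite{HMP20} transfer streaming lower bounds to spiking networks. Their reduction counts all non-input neurons as memory, and a WTA network already has $n$ outputs. We know of no earlier lower bound on the history period.

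\subsection{Our Contributions}\label{sec:results}

Fix disjoint closed intervals $I_0<I_1<\dots<I_L$ in $(0,1)$, with $L\ge1$, called \emph{bands}. Every input has a rate in some band. The network must select an input from the highest occupied band, or stay silent if all inputs are in the background band $I_0$. Bands may be single points, as in \cite{SCL19}. Ties are allowed, so the problem includes symmetry breaking. With $L=1$ it is the problem of \cite{LMP19} with noisy inputs.

Let $a_l=\max I_{l-1}$ and $b_l=\min I_l$. Throughout, we fix $\eta,\sigma>0$ and a failure probability $\delta\in(0,1/2]$, and set
\[
h=\lceil\eta\ln n\rceil,\qquad t_s=\lceil n^\sigma\rceil .
\]
Asymptotic notation refers to $n\to\infty$ and may depend on the fixed parameters. Write $D(z\|p)=z\ln\frac zp+(1-z)\ln\frac{1-z}{1-p}$, and define
\begin{align}
E_s(p,q)&=\min_{z\in[0,1]}\Big\{\eta D(z\|q)+\max\big(0,\ s-\eta D(z\|p)\big)\Big\},\label{eq:E}\\
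\varphi&=\min\Big\{\sigma,\ \max_{1\le l\le L}\max\big(E_{1+\sigma}(a_l,b_l),\,E_\sigma(b_l,a_l)\big)\Big\},\nonumber\\
\eta^*&=\max_{1\le l\le L}\max\Big(\frac{1+\sigma}{D(b_l\|a_l)},\ \frac{\sigma}{D(a_l\|b_l)}\Big).\nonumber
\end{align}
Informally, $n^{E_s(p,q)}$ is the time one neuron needs to notice that its input has moved from rate $p$ to rate $q$, if it may raise a false alarm once in $n^s$ steps. Since $E_s(p,q)=0$ exactly when $\eta D(q\|p)\ge s$, we have $\varphi=0$ exactly when $\eta\ge\eta^*$.

\subsubsection{Network Construction and Runtime Bounds}

\begin{theorem}[Constantly Many Auxiliary Neurons]\label{thm:upper}
There is a network that solves the problem with $t_c=n^{\varphi+o(1)}$, and with $t_c=O(\log n)$ if $\eta>\eta^*$. Its number of auxiliary neurons depends only on $L$.
\end{theorem}

The outputs of this network are identical and are not connected to one another. History is used only on the synapse from each input to its own output.

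\subsubsection{Lower Bounds}

Our lower bounds apply to every network in the model.

\begin{theorem}[Sublinear Networks]\label{thm:lower1}
Fix $\gamma\in(0,1)$. Every network with at most $n^{1-\gamma}$ auxiliary neurons that solves the problem has $t_c\ge n^{\min(\varphi,\gamma)-o(1)}$.
\end{theorem}

\begin{theorem}[The Full Exponent]\label{thm:lower2}
Suppose that the bands have positive width. There is $\gamma_0=\gamma_0(\sigma)>0$ such that every network with at most $n^{\gamma_0}$ auxiliary neurons that solves the problem has $t_c\ge n^{\varphi-o(1)}$.
\end{theorem}

By Theorems \ref{thm:upper} and \ref{thm:lower2}, $n^{\varphi\pm o(1)}$ is the optimal time for every budget of auxiliary neurons between a constant and $n^{\gamma_0}$. Theorems \ref{thm:upper} and \ref{thm:lower1}, with the elementary Lemma \ref{lem:log}, give the threshold.

\begin{corollary}[Sharp History Threshold]
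Fix $\gamma\in(0,1)$ and any budget of auxiliary neurons between the constant of Theorem \ref{thm:upper} and $n^{1-\gamma}$. The optimal convergence time is $\Theta(\log n)$ if $\eta>\eta^*$, and $n^{\Theta(1)}$ if $\eta<\eta^*$.
\end{corollary}

The function \eqref{eq:E} is a form of the classical tradeoff between the two errors of a hypothesis test \cite{Hoe65}. Delays and windows of length $\ln(t_s)/D$ are likewise familiar from change detection \cite{Lor71,Lai98}. Our main task is to show that a large recurrent network does no better than such a test on a single window. This does not follow from counting its bits of memory: an unrestricted machine with $O(\log n)$ bits could follow the winner's input for much longer than $h$ steps. The proofs use the fact that a neuron reads the inputs through fixed weights.

\subsection{Road Map}

Section \ref{sec:model} defines the model and the problem. Section \ref{sec:upper} proves Theorem \ref{thm:upper}. Section \ref{sec:lower} gives a general criterion for slow convergence and deduces Theorem \ref{thm:lower1}. Section \ref{sec:full} proves Theorem \ref{thm:lower2}, and Section \ref{sec:discussion} lists open questions.

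\section{Spiking Neural Network Model}\label{sec:model}

\subsection{Network Structure and Dynamics}

A network has inputs $x_1,\dots,x_n$, outputs $y_1,\dots,y_n$, and $\alpha$ auxiliary neurons. Each non-input neuron $u$ has a bias $\beta(u)$ and real incoming weights $w(v,u,\ell)$ for the lags $\ell=1,\dots,h$. The outgoing weights of a neuron are all nonnegative or all nonpositive, and those of inputs and outputs are nonnegative. Let $v^t\in\{0,1\}$ indicate whether $v$ fires at time $t$. At each time $t\ge1$, the non-input neurons fire independently, $u$ with probability
\[
f\big(\mathrm{pot}(u,t)\big),\qquad \mathrm{pot}(u,t)=\sum_{\ell=1}^h\sum_v w(v,u,\ell)\,v^{t-\ell}-\beta(u).
\]
Here $f$ is continuous and increasing, with limits $0$ and $1$. The sigmoid is the usual choice, and our results hold for every such $f$. Equivalently, $u$ fires when $\mathrm{pot}(u,t)\ge\xi_{u,t}$, where the \emph{noise} variables $\xi_{u,t}$ are independent with distribution function $f$.

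Given a rate vector $r$, the input bits $x_i^t$ for $t\ge0$ are independent, with $\Pr[x_i^t=1]=r_i$. We write $x^t$ and $y^t$ for the input and output vectors, $e_i$ for the $i$th unit vector, and $\Pr_r,\E_r$ for probability and expectation under $r$.

The \emph{state} at time $t$ consists of the non-input bits at times $t-h+1,\dots,t$ and the input bits at times $t-h+1,\dots,t-1$. The states form a finite Markov chain. The state at time $0$ is arbitrary. This includes the remembered input bits, so that recovery from every state covers recovery after a change of rates.

\subsection{The Winner-Take-All Problem on Firing Rates}

Fix $\rho\in(0,1/2)$ such that all bands lie in $[\rho,1-\rho]$. A rate vector is \emph{admissible} if each coordinate lies in a band.

\begin{definition}[Valid Output]
If all coordinates of $r$ lie in $I_0$, the only valid output is $0$. Otherwise the valid outputs are the vectors $e_i$ such that $r_i$ lies in the highest occupied band.
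\end{definition}

\begin{definition}[WTA on Firing Rates]
A network solves the problem with convergence time $t_c\ge1$ if the following holds for every admissible $r$ and every initial state. With probability at least $1-\delta$, there is $t\le t_c$ such that $y^t$ is valid and $y^t=y^{t+1}=\dots=y^{t+t_s}$.
\end{definition}

\spara{Remark on the Gaps Between Bands.}
Some promise on the rates is unavoidable, by a form of Buridan's principle \cite{Lam12}. Suppose that all rates in $(0,1)$ were allowed, that any input within a fixed factor of the maximum were accepted, and that $\delta<1/4$ and $t_s\ge2t_c$. Let $F(t)$ be the largest probability, over initial states with output $e_1$, of keeping that output through time $t$. An execution that keeps it through $t_c$ and loses it by $2t_c$ is a failure. Hence $F(t_c)\le F(2t_c)+\delta\le F(t_c)^2+\delta$, and so $F(t_c)\ne1/2$. But $F(t_c)$ is continuous in $r$. It is at least $1-\delta$ when only input $1$ is acceptable, and at most $\delta$ when input $1$ is unacceptable. So no network of any size solves that version.

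\subsection{Basic Results}

We use Hoeffding's and Pinsker's inequalities, and the following standard estimates \cite{CT06}. If $C$ is binomial with parameters $k$ and $p$, and $zk$ is an integer, then
\begin{equation}\label{eq:types}
\tfrac1{k+1}\,e^{-kD(z\|p)}\le\Pr[C=zk]\le e^{-kD(z\|p)}.
\end{equation}
The upper bound also holds for $\Pr[C\ge zk]$ for any $z\in[p,1]$, and for $\Pr[C\le zk]$ for any $z\in[0,p]$. If $Z$ is a function of independent bits $x_1,\dots,x_n$ and takes at most $N$ values, then the mutual informations satisfy
\begin{equation}\label{eq:info}
\textstyle\sum_i I(x_i;Z)\le\ln N .
\end{equation}

The next bound is of the kind proved in \cite{SCL19}.

\begin{lemma}[Logarithmic Time Is Necessary]\label{lem:log}
Every network that solves the problem has $t_c=\Omega(\log n)$.
\end{lemma}
\begin{proof}
We may assume $t_c\le t_s$. Fix an initial state. If input $j$ has rate $b_1$ and all others have rate $a_1$, then $y^{t_c}=e_j$ with probability at least $1/2$. Lowering the rate of $j$ to $a_1$ leaves this event with probability at least $\rho^{t_c}/2$. The $n$ events are disjoint, so $n\rho^{t_c}\le2$.
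\end{proof}

\section{A Solution with Constantly Many Auxiliary Neurons}\label{sec:upper}

\subsection{Network Definition}

The network consists of the outputs and a finite controller that broadcasts commands to them.

\spara{Outputs.}
At time $t$, call $x_i^{t-1}$ the \emph{last bit} of input $i$, and $C_i=\sum_{\ell=2}^h x_i^{t-\ell}\le h-1$ its \emph{count}. Output $y_i$ fires when
\[
h\,x_i^{t-1}+C_i+2h\,y_i^{t-1}\ \ge\ \Theta .
\]
By default $\Theta=2h$, so every output keeps its value. A command changes $\Theta$ for one step. For integers $0\le\theta\le h$, the commands are as follows.
\begin{center}
\begin{tabular}{|l|c|l|}\hline
Command & $\Theta$ & Outputs that change\\\hline
\textsc{all} & $0$ & all silent outputs start\\
\textsc{clear} & $4h$ & all firing outputs stop\\
\textsc{add}$(\theta)$ & $h+\theta$ & silent outputs with last bit $1$ and $C_i\ge\theta$ start\\
\textsc{drop}$(\theta)$ & $2h+\theta$ & firing outputs with last bit $0$ and $C_i<\theta$ stop\\\hline
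\end{tabular}
\end{center}

\spara{Parameters.}
For $p<q$, the minimum in \eqref{eq:E} is attained in $[q,1]$. Indeed, for $z\in[p,q]$ both terms are at least their values at $q$. For $z<p$ we have $D(z\|q)>D(z\|p)$, so the objective is at least $s$, which is at least its value at $q$. Symmetrically, for $p>q$ the minimum is attained in $[0,q]$. Choose minimizers $z_l^+\ge b_l$ for $E_{1+\sigma}(a_l,b_l)$ and $z_l^-\le a_l$ for $E_\sigma(b_l,a_l)$, and set
\begin{align*}
\theta_l^+&=\lceil (h-1)z_l^+\rceil, & \pi_l^+&=\tfrac13\min\big(1,\ n^{\eta D(z_l^+\|a_l)-1-\sigma}/\ln n\big),\\
\theta_l^-&=\lfloor (h-1)z_l^-\rfloor+1, & \pi_l^-&=\tfrac13\min\big(1,\ n^{\eta D(z_l^-\|b_l)-\sigma}/\ln n\big),\\
\theta_l^0&=\lceil (h-1)(a_l+b_l)/2\rceil, & \pi^0&=1/(t_s\ln n).
\end{align*}

\begin{definition}[Controller]
The controller works in rounds. In each round it sees whether zero, one, or more outputs fire, tosses coins, and issues at most one command.
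\begin{itemize}
\item \textsc{start}: With probability $1-1/h$, stay. Otherwise choose $l\in\{0,\dots,L\}$ uniformly. If $l=0$, issue \textsc{clear} and go to \textsc{hold}$_0$. If $l\ge1$, issue \textsc{all} and go to \textsc{prune}$_l$.
\item \textsc{prune}$_l$: Issue \textsc{drop}$(\theta_l^0)$. With probability $1/h$, go to \textsc{thin}$_l$.
\item \textsc{thin}$_l$: If $\norm y_1\ge2$, issue \textsc{drop}$(h)$. Otherwise go to \textsc{hold}$_l$ with probability $1/h$.
\item \textsc{hold}$_l$: If $\norm y_1\ne\min(1,l)$, go to \textsc{start}. Otherwise take at most one of three actions: issue \textsc{add}$(\theta_{l+1}^+)$ with probability $\pi_{l+1}^+$ (if $l<L$), issue \textsc{drop}$(\theta_l^-)$ with probability $\pi_l^-$ (if $l\ge1$), or go to \textsc{start} with probability $\pi^0$.
\end{itemize}
\end{definition}

\subsubsection{Intuition Behind the Network}

The controller guesses the top band, removes all slower inputs, and uses the randomness of the spike trains to thin the survivors down to one. While it holds the result, each loser tests whether its input is too fast, and the winner tests whether its input is too slow. The search is quick for every $\eta>0$. The cost lies in noticing that a held result is wrong, since the tests must almost never disturb a correct one.

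\spara{Proof Roadmap.}
Section \ref{sec:basic} implements the controller and analyzes one test. Section \ref{sec:hold} treats the hold states, and Section \ref{sec:search} treats the search and completes the proof.

\subsection{Implementation and One-Round Lemmas}\label{sec:basic}

\begin{lemma}[Implementation]\label{lem:impl}
There is a network, with a number of auxiliary neurons that depends only on $L$, with the following property. From any initial state, outside an event of probability $o(1)$, it runs the controller from time $O(1)$ to time $n^{\sigma+1}$, starting in some controller state and using $O(1)$ steps per round.
\end{lemma}
\begin{proof}
We first use deterministic threshold gates, allowing auxiliary gates to have outgoing weights of both signs. A clock consists of gates $c_1,\dots,c_\Lambda$. Gate $c_{j+1}$ copies $c_j$, and $c_1$ fires when none of $c_1,\dots,c_{\Lambda-1}$ fired. Within $\Lambda$ steps a single pulse circulates with period $\Lambda$. A pulse $c$ loads a register bit $z$ from a wire $v$ through the gates $z^+=c\wedge v$ and $z^-=c\wedge\neg v$ and the update $z\leftarrow\one[z+z^+-z^-\ge1]$.

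Two gates compute $\one[\norm y_1\ge1]$ and $\one[\norm y_1\ge2]$. Each coin is an excitatory neuron with no incoming synapses and a suitable bias, followed by a gate that copies it. The pulse $c_1$ loads all these bits into registers. A fixed Boolean circuit computes the next controller state and the command, treating unused state codes as \textsc{start}. Once it has settled, a later pulse loads the state register and lets the gate of the chosen command fire for one step. That gate has weight $2h-\Theta$ to every output. Take the constant $\Lambda$ large enough that the outputs and the two counting gates respond before the next pulse $c_1$.

Now replace each auxiliary gate by an excitatory and an inhibitory twin with the same incoming weights. The first carries the positive outgoing weights and the second the negative ones. The twins agree from time $1$ on. All weights and thresholds of the gates and outputs are integers. Lower these thresholds by $1/2$, and multiply the weights and thresholds by a large factor. Since $f$ has limits $0$ and $1$, the probability that any of these neurons departs from its deterministic rule within $n^{\sigma+1}$ steps can be made $o(1)$.
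\end{proof}

From now on we analyze the error-free controller, for a fixed admissible $r$. The last bits used in a round are independent of everything the controller and the outputs have done so far. Rounds that are at least $h$ apart use disjoint input bits.

\begin{lemma}[Test Probabilities]\label{lem:tests}
Let $C$ be binomial with parameters $h-1$ and $p$.
\begin{enumerate}
\item If $p\le a_l$, then $\pi_l^+\Pr[C\ge\theta_l^+]=O(\pi^0/n)$. If $p\ge b_l$, then $\pi_l^-\Pr[C<\theta_l^-]=O(\pi^0)$.
\item If $p\ge b_l$, then $\pi_l^+\Pr[C\ge\theta_l^+]\ge n^{-E_{1+\sigma}(a_l,b_l)-o(1)}$. If $p\le a_l$, then $\pi_l^-\Pr[C<\theta_l^-]\ge n^{-E_\sigma(b_l,a_l)-o(1)}$.
\item If $\eta>\eta^*$, both quantities in (2) are $\Omega(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By monotonicity we may take $p\in\{a_l,b_l\}$. For $p=a_l$, the tail bound gives $\Pr[C\ge\theta_l^+]=O(n^{-\eta D(z_l^+\|a_l)})$. For $p=b_l$, \eqref{eq:types} gives $\Pr[C=\theta_l^+]\ge n^{-\eta D(z_l^+\|b_l)-o(1)}$. Multiplying by $\pi_l^+$ proves the first halves of (1) and (2), and the second halves are symmetric. If $\eta>\eta^*$, then $z_l^+=b_l$, $z_l^-=a_l$, and $\pi_l^\pm=1/3$ for large $n$. The two probabilities in (2) then tend to $1/2$ by the central limit theorem.
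\end{proof}

\subsection{Stability and Recovery}\label{sec:hold}

\begin{definition}[Sound Pair]
A pair $(y,l)$ is \emph{sound} if $\norm y_1=\min(1,l)$, the input of the firing output (if any) is in a band of index at least $l$, and all other inputs are in bands of index at most $l$.
\end{definition}

The output of a sound pair is valid. A \emph{hold phase} is a maximal run of rounds in a state \textsc{hold}$_l$. It is sound if it begins with a sound pair $(y,l)$. It is \emph{interrupted} when a command changes the output or the coin of probability $\pi^0$ ends it. A command that changes the output also changes $\norm y_1$, so an interrupted phase ends by the next round.

\begin{lemma}[Sound Phases Are Stable]\label{lem:sound}
Condition on the execution up to some round, and fix a sound pair $(y,l)$. In any given round more than $h$ rounds later, the probability that a phase in \textsc{hold}$_l$ with output $y$ is interrupted is $O(\pi^0)$. This remains true if we also condition on the coins of the rounds before the given one.
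\end{lemma}
\begin{proof}
The counts and coins of that round are independent of the conditioning. Apply Lemma \ref{lem:tests}(1) to each silent output, with index $l+1$, and to the firing output, with index $l$. Add $\pi^0$ for the restart coin.
\end{proof}

\begin{lemma}[Unsound Phases End]\label{lem:unsound}
Given any past, the expected length of an unsound hold phase is at most $R$ rounds, where $R=n^{\varphi+o(1)}$, and $R=O(\log n)$ if $\eta>\eta^*$.
\end{lemma}
\begin{proof}
If $\norm y_1\ne\min(1,l)$, the phase ends at once. Otherwise some silent output has input rate at least $b_{l+1}$, or the firing output has input rate at most $a_l$. Consider every $h$th round of the phase. In each such round, independently, the coins and this input call for a change of the output with probability at least $\rho$ times the corresponding quantity in Lemma \ref{lem:tests}(2). The expected length is therefore $O(h)$ divided by that quantity. It is also $O(1/\pi^0)=n^{\sigma+o(1)}$, by the restart coin. Take the smaller of the two bounds, and use Lemma \ref{lem:tests}(3) if $\eta>\eta^*$.
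\end{proof}

\subsection{Convergence and Completing the Bounds}\label{sec:search}

Call a hold phase \emph{successful} if it is sound and is not interrupted in its first $t_s+2$ rounds.

\begin{lemma}[Search]\label{lem:search}
From any state, the controller reaches a hold state in $O(\log n)$ expected rounds. From \textsc{start}, given any past, the next hold phase is successful with probability $\Omega(1)$.
\end{lemma}
\begin{proof}
The three waits have mean $h$ each. In \textsc{thin}$_l$, each command stops each firing output with probability at least $\rho$. So two or more remain after $j$ commands with probability at most $n(1-\rho)^j$. This proves the first claim.

Let $l$ be the index of the highest occupied band. With probability $\Omega(1)$, the controller stays in \textsc{start} for more than $h$ rounds and then chooses $l$. Condition on coins for which this happens. All later counts are independent of the past. If $l=0$, the pair $(0,0)$ is sound. By Lemma \ref{lem:sound}, the phase is then successful with probability $1-O(t_s\pi^0)=1-o(1)$.

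Let $l\ge1$, and let $K$ be a large constant. With probability $\Omega(1)$, the state \textsc{prune}$_l$ lasts between $2Kh$ and $4Kh$ rounds. Condition on such a duration. A fixed input in $I_l$ has a count below $\theta_l^0$ in one of these rounds with probability at most $4Khe^{-\Omega(h)}=o(1)$.

Now take an input in a lower band, and cut the first $2Kh$ rounds into $K$ blocks of length $2h$. Its output survives a block only if, in the last $h$ rounds of the block, all its last bits equal $1$ or one of its counts reaches $\theta_l^0$. This has probability at most $(1-\rho)^h+he^{-\Omega(h)}=e^{-\Omega(h)}$, independently across blocks. For $K$ large enough, it survives all blocks with probability at most $n^{-2}$. So with probability $1-o(1)$, the survivors form a nonempty set of outputs whose inputs lie in $I_l$.

In a thinning round with at least two survivors, the probability that exactly one remains, divided by the probability that none remains, is $\sum_i r_i/(1-r_i)\ge2\rho$, where the sum is over the survivors. Thinning therefore ends with one survivor with probability at least $2\rho/(1+2\rho)$. The resulting pair is sound. With probability $\Omega(1)$ the controller then waits more than $h$ rounds. Given such a wait, the phase is successful with probability $1-o(1)$ by Lemma \ref{lem:sound}.
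\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:search} there is a constant $K'$ such that, with probability at least $1-\delta/4$, one of the first $K'$ hold phases is successful. Consider the searches that precede these phases, and the unsound ones among these phases. By Lemmas \ref{lem:unsound} and \ref{lem:search} and Markov's inequality, they take $O(R+\log n)$ rounds in total, except with probability $\delta/4$. By Lemma \ref{lem:sound}, except with probability $o(1)$, each sound one is either successful or ends within $h+2$ rounds.

So with probability at least $1-\delta/2-o(1)$, a successful phase begins within $O(R+\log n)$ rounds. Its output is valid and stays fixed for $t_s$ steps. Lemma \ref{lem:impl} completes the proof.
\end{proof}

\section{WTA Lower Bounds}\label{sec:lower}

We now consider a sequence of networks that solve the problem, for infinitely many $n$. Put $T=t_c$. We may assume that $t_s\ge4T$, since $\varphi\le\sigma$, and that $\alpha\ge1$. Let $w_{v,\ell}\in\R^n$ be the vector of weights from the inputs to the auxiliary neuron $v$ at lag $\ell$.

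\spara{Proof Outline.}
\begin{enumerate}
\item While the network holds a result, its outputs are constant and record nothing. We start it in a stable state and change the rates so that the result becomes wrong (Section \ref{sec:frozen}).
\item Suppose the auxiliary neurons depend on the inputs only through summaries that do not reveal the change. Then an output must discover the change from a single window, which takes time $n^{\varphi-o(1)}$ (Section \ref{sec:criterion}).
\item We construct such summaries in two ways, one for each theorem (Sections \ref{sec:cover} and \ref{sec:full}).
\end{enumerate}

\subsection{Stable States and the Frozen Process}\label{sec:frozen}

\begin{lemma}[Stable State]\label{lem:stable}
For every admissible $r$ there is a state $\omega(r)$, with output valid for $r$, from which the output changes within $T$ steps with probability at most $2T/t_s$ under $r$.
\end{lemma}
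\begin{proof}
Let $F$ be the largest probability, over states with valid output, of keeping that output for $T$ steps. With probability at least $1/2$, the output is valid and constant from time $T$ to time $t_s$. By the Markov property, $F^{\lfloor t_s/T\rfloor-1}\ge1/2$. Hence $1-F\le\ln 2/(\lfloor t_s/T\rfloor-1)\le 2T/t_s$.
\end{proof}

In the \emph{frozen process} from a state $\omega$, all potentials are computed as if $y^t=y^0$ for every $t\ge0$. There is an \emph{alarm} at time $t$ if some output, given its potential and its noise, would take a value different from its initial one. The true execution agrees with the frozen one until the first alarm, and that is the first time its output changes.

\begin{definition}[Summary Scheme]
A \emph{summary scheme} consists of maps $Z_0,\dots,Z_{T-1}$ on $\{0,1\}^n$ and, for each $v$, $\ell$ and $0\le t<T$, a substitute for $w_{v,\ell}\cdot x^t$ that is a function of the \emph{summary} $Z_t(x^t)$. The \emph{simulated process} is the frozen process with these substitutes in the potentials of the auxiliary neurons. The outputs still read the true inputs. The scheme is \emph{accurate} for $(r,\omega)$ if, under $r$ and from $\omega$, the two processes with common inputs and noise have the same auxiliary bits through time $T$, except with probability $1/t_s$.
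\end{definition}

\begin{definition}[Hiding Family]\label{def:hiding}
Let $1\le l\le L$, and let $I\subseteq I_{l-1}$ be a closed interval, possibly a point. A \emph{hiding family} for $(l,I)$ consists of a set $J\subseteq\{1,\dots,n\}$ with $|J|\ge n/4$, rate vectors $r^S$ for all $S\subseteq J$ with $|S|\le2$, and a summary scheme, such that:
\begin{enumerate}
\item[(H1)] The coordinates of $r^S$ equal $b_l$ on $S$ and lie in $I$ elsewhere. Outside $S$, the vector $r^S-r^\emptyset$ has Euclidean norm at most $n^{-1/4}$.
\item[(H2)] The scheme is accurate for every pair $(r^S,\omega(r^{S'}))$.
\item[(H3)] Let $\mathrm{TV}(S,S')$ be the total variation distance between the laws of the sequence of $T$ summaries under $r^S$ and $r^{S'}$. The average of $\mathrm{TV}(\emptyset,\{j\})$ over $j\in J$ is $o(1)$. So is the average of $\mathrm{TV}(\{j\},\{i,j\})$ over ordered pairs of distinct $i,j\in J$.
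\end{enumerate}
\end{definition}

\subsection{Hiding Families Force Slow Convergence}\label{sec:criterion}

A \emph{window test} is a function $g$ of $h$ independent input vectors, with values in $[0,1]$.

\begin{lemma}[Evidence in One Window]\label{lem:window}
Let all rates lie in $[\rho,1-\rho]$.
\begin{enumerate}
\item Let $\mathcal L$ be the likelihood ratio of rate $q$ to rate $p$ on $h$ bits. If $\tau\le E_s(p,q)$, then $\Pr_q[\mathcal L>n^{s-\tau}/\rho]\le(h+1)n^{-\tau}$.
\item If $\norm{r-r'}_2\le2n^{-1/4}$, then $\E_{r'}g\le2\E_rg+n^{-\omega(1)}$, uniformly over window tests $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If a fraction $z$ of the bits are ones, then $\mathcal L=e^{h\Delta}$, where $\Delta=D(z\|p)-D(z\|q)\le\ln(1/\rho)$. So the event forces $\eta\Delta>s-\tau$. The objective in \eqref{eq:E} equals $\max(\eta D(z\|q),\,s-\eta\Delta)$ and is at least $\tau$. Hence $\eta D(z\|q)\ge\tau$. By \eqref{eq:types}, each such value of $z$ has probability at most $n^{-\tau}$.

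(2) The log-likelihood ratio of $r'$ to $r$ is at most
\[
\sum_{t,j}\frac{(r_j'-r_j)(x_j^t-r_j)}{r_j(1-r_j)} .
\]
Under $r'$, this sum has mean $O(h/\sqrt n)$, and the squared ranges of its independent terms add up to $O(h/\sqrt n)$. By Hoeffding's inequality it exceeds $\ln2$ with probability $e^{-\Omega(\sqrt n/h)}$.
\end{proof}

\begin{lemma}[Criterion for Slow Convergence]\label{lem:criterion}
Fix $l$, $I$, $\epsilon>0$ and $0<\tau\le\sigma$. Suppose that one of the following holds:
\[
\text{(a) }\ \tau\le E_{1+\sigma}(p,b_l)\ \text{ for all }p\in I,\qquad
\text{(b) }\ \tau\le E_\sigma(b_l,p)\ \text{ for all }p\in I.
\]
Then no sequence of networks that solve the problem with $T\le n^{\tau-\epsilon}$ has hiding families for $(l,I)$.
\end{lemma}
\begin{proof}
Suppose that hiding families exist.

\spara{Step 1: Choosing the change of rates.}
We find a vector $r$ in the family, and a nonempty list of \emph{alternatives} $r'$ in the family, with three properties. The output of $\omega=\omega(r)$ is invalid for every $r'$. The summaries under $r$ and $r'$ are at average total variation distance $o(1)$. Finally, every window test satisfies
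\begin{equation}\label{eq:power}
\operatorname*{avg}_{r'}\E_{r'}g\le\kappa\,\E_rg+\mu,\qquad \kappa=O(n^{\sigma-\tau}\ln^2n),\quad\mu=O(hn^{-\tau}).
\end{equation}

\emph{Case (a): a loser speeds up.} Take $r=r^\emptyset$. The alternatives are the vectors $r^{\{j\}}$ for those $j\in J$ whose output is silent in $\omega$. There are $N\ge n/4-1$ of them. Only $e_j$ is valid for $r^{\{j\}}$, which gives the first property, and (H3) gives the second.

Let $\mathcal L_j$ be the likelihood ratio of rate $b_l$ to rate $r_j$ on the $h$ bits of input $j$. Put $U=n^{1+\sigma-\tau}/\rho\ge n$ and $X_j=\mathcal L_j\one[\mathcal L_j\le U]/U$. By (H1) and both parts of Lemma \ref{lem:window},
\[
\E_{r^{\{j\}}}g\le2\E_r[\mathcal L_jg]+n^{-\omega(1)}\le2U\,\E_r[X_jg]+O(hn^{-\tau}).
\]
Under $r$, the $X_j$ are independent, lie in $[0,1]$, and have total mean at most $N/U\le1$. So $\E_r\exp(\sum_jX_j)\le e^{e-1}$, and $\sum_jX_j\le\ln^2n$ except with probability $n^{-\omega(1)}$. Averaging over $j$ gives \eqref{eq:power}, with $\kappa=2U\ln^2n/N$.

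\emph{Case (b): the winner slows down.} By (H3) there are $i\ne j$ such that $\mathrm{TV}(\{i\},\{i,j\})$ and $\mathrm{TV}(\{j\},\{i,j\})$ are both $o(1)$. Take $r=r^{\{i,j\}}$. The output of $\omega$ is $e_i$ or $e_j$, say $e_i$. The only alternative is $r'=r^{\{j\}}$, for which $e_i$ is invalid. Outside coordinate $i$, the vectors $r$ and $r'$ are at distance at most $2n^{-1/4}$. Lemma \ref{lem:window} gives \eqref{eq:power} with $\kappa=2n^{\sigma-\tau}/\rho$.

\spara{Step 2: Conditional alarm probabilities.}
Consider the simulated process from $\omega$. Let $\mathcal F_t$ be generated by the inputs before time $t$ and the noise up to time $t$. For $1\le t\le T$, put $t^-=\max(0,t-h)$ and
\[
H_t=\Pr_r[\text{alarm at }t\mid\mathcal F_{t^-}],\qquad H_t^{r'}=\Pr_{r'}[\text{alarm at }t\mid\mathcal F_{t^-}].
\]
The inputs $x^0,\dots,x^{t^--1}$ affect the alarm at $t$ only through the auxiliary neurons. Hence $H_t$ and $H_t^{r'}$ are functions of the summaries and the noise. We regard them as fixed functions, which can be evaluated under any rate vector. Once the past is fixed and the later noise is averaged out, the alarm at $t$ is a window test of $x^{t^-},\dots,x^{t-1}$. So \eqref{eq:power} gives, for every past,
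\begin{equation}\label{eq:hazard}
\operatorname*{avg}_{r'}H_t^{r'}\le\kappa H_t+\mu .
\end{equation}

\spara{Step 3: Their sums are small under $r$.}
Let $\mathcal A$ be the event that there is an alarm by time $T$. By Lemma \ref{lem:stable} and (H2), $\Pr_r[\mathcal A]\le3T/t_s$. At most $h$ times $t$ have an alarm at $t$ and none up to $t^-$. Therefore
\[
\E_r\Big[\one[\text{not }\mathcal A]\sum_tH_t\Big]\le\sum_t\Pr_r[\text{alarm at $t$, none up to }t^-]\le h\Pr_r[\mathcal A].
\]
Let $\mathcal B_{r'}$ be the event that $\sum_tH_t^{r'}>1/4$. By \eqref{eq:hazard} and Markov's inequality,
\[
\operatorname*{avg}_{r'}\Pr_r[\mathcal B_{r'}]\le(1+4\kappa h)\frac{3T}{t_s}+4\mu T=o(1),
\]
where we used $T\le n^{\tau-\epsilon}$.

\spara{Step 4: The change goes unnoticed.}
The event $\mathcal B_{r'}$ depends only on the summaries and the noise. By the second property from Step 1, the average of $\Pr_{r'}[\mathcal B_{r'}]$ is also $o(1)$. Fix $r'$ with $\Pr_{r'}[\mathcal B_{r'}]=o(1)$. Let $G_t$ be the indicator of $\sum_{u\le t}H_u^{r'}\le1/4$, which is $\mathcal F_{t^-}$-measurable. Then
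\[
\Pr_{r'}[\mathcal A]\le\Pr_{r'}[\mathcal B_{r'}]+\sum_t\E_{r'}\big[G_t\,\one[\text{alarm at }t]\big]
=o(1)+\E_{r'}\sum_tG_tH_t^{r'}\le\tfrac14+o(1).
\]
By (H2), the true network under $r'$ keeps its invalid output through time $T$ with probability at least $3/4-o(1)$. This contradicts $\delta\le1/2$.
\end{proof}

\subsection{The Lower Bound for Sublinear Networks}\label{sec:cover}

An auxiliary neuron sees each input vector $h$ times, at thresholds that depend on the current winner and on what has been read so far. The next lemma removes this adaptivity. Its counting step is the usual bound on the number of behaviors of a threshold circuit \cite{BH89}, which was applied to spiking networks in \cite{LMP17b}.

\begin{lemma}[Short Summaries]\label{lem:cover}
For any list of at most $n^4$ pairs $(r,\omega)$, there is a summary scheme that is accurate for all of them, and in which each $Z_t$ takes $n^{O(\alpha h)}$ values.
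\end{lemma}
\begin{proof}
We construct maps $Z_t:\{0,1\}^n\to\{0,1\}^n$ in order of $t$, and use $w_{v,\ell}\cdot Z_t(x^t)$ as the substitute. Let \emph{hybrid} $t$ be the frozen process with substitutes for $x^0,\dots,x^{t-1}$ only. A \emph{context} specifies the initial state, all the noise, and all inputs other than $x^t$. It \emph{separates} $x$ and $x'$ if these two values of $x^t$ lead to different auxiliary bits in hybrid $t$ by time $T$.

Each pair $(r,\omega)$ defines a distribution on contexts. Draw $3nt_s^2$ contexts from each distribution, for a total of $Q=n^{O(1)}$. Call $x$ and $x'$ equivalent if no drawn context separates them. Since $n^4\cdot4^n\cdot e^{-3n}<1$, we can fix a draw such that equivalent vectors are separated with probability at most $t_s^{-2}$ under each distribution.

We count the equivalence classes. In any context, $x^t$ affects later auxiliary bits only through the at most $\alpha h$ auxiliary bits at times $t+1,\dots,t+h$. Consider these bits in order of time, and suppose that the earlier ones have been fixed in all $Q$ contexts. The $Q$ values of the bit $v^{t+\ell}$ then come from comparing the single number $w_{v,\ell}\cdot x^t$ with $Q$ fixed thresholds. This leaves at most $Q+1$ possibilities. So there are at most $(Q+1)^{\alpha h}$ classes.

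Let $Z_t$ map each vector to a representative of its class. Since $x^t$ is independent of its context, hybrids $t$ and $t+1$ differ with probability at most $t_s^{-2}$. Summing over the $T\le t_s$ values of $t$ gives accuracy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower1}]
Let $\tau=\min(\varphi,\gamma)$, which we may assume is positive. Suppose that $T\le n^{\tau-\epsilon}$ for some $\epsilon>0$ and infinitely many $n$. By the definition of $\varphi$, there is an $l$ such that (a) or (b) of Lemma \ref{lem:criterion} holds with $I=\{a_l\}$. Write $a=a_l$ and $b=b_l$. Let $J=\{1,\dots,n\}$, and let $r^S$ equal $b$ on $S$ and $a$ elsewhere. Then (H1) holds, and Lemma \ref{lem:cover} gives a scheme that satisfies (H2).

For (H3) we follow Shamir's hide-and-seek argument \cite{Sha14}. Fix $S$ with $|S|\le1$, and let $Z=Z_t(x)$, with $x$ drawn under $r^S$. For $i\notin S$, the likelihood ratio of $Z$ under $r^{S\cup\{i\}}$ to $Z$ under $r^S$ is
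\[
\lambda_i=1+\frac{(b-a)\big(\Pr[x_i=1\mid Z]-a\big)}{a(1-a)}\ \ge\ \rho .
\]
Since $\lambda-1-\ln\lambda\le(\lambda-1)^2/\lambda$, the Kullback--Leibler divergence between the two laws satisfies
\[
\E[-\ln\lambda_i]\le\E(\lambda_i-1)^2/\rho=O\big(I(x_i;Z)\big).
\]
The last step is Pinsker's inequality for $x_i$ given $Z$. The $T$ summaries are independent, so their divergences add. By \eqref{eq:info} and Pinsker's inequality again,
\[
\sum_{i\notin S}\mathrm{TV}(S,S\cup\{i\})^2=O(T\alpha h\ln n)=O(n^{1-\epsilon}\ln^2n)=o(n).
\]
This gives (H3) and contradicts Lemma \ref{lem:criterion}.
\end{proof}

\section{The Full Exponent}\label{sec:full}

The argument of Section \ref{sec:cover} stops at time about $n/\alpha$. By then, the total spike count of a pool of $n/\alpha$ inputs can reveal that one of its rates has changed. To go further, we accompany the change by tiny changes in many other rates. These cancel its effect on everything that the auxiliary neurons can measure.

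\subsection{Linear Summaries}

We first replace arbitrary real weights by a few sums with coefficients in $\{-1,0,1\}$. The greedy choice is a metric version of the choice of a maximal dissociated set in additive combinatorics \cite{TV06}.

\begin{lemma}[Linear Summaries]\label{lem:linear}
Let $m=(\alpha h)^2\lceil\ln^2n\rceil\le n$. For large $n$, there are a matrix $M\in\{-1,0,1\}^{m\times n}$ and a summary scheme with $Z_t(x)=Mx$ that is accurate for every admissible $r$ and every $\omega$.
\end{lemma}
\begin{proof}
Put $k=\alpha h\lceil\ln^2n\rceil$, and consider one vector $w=w_{v,\ell}$. Choose \emph{pivots} $j_1,\dots,j_k$ in turn. The pivot $j_i$ maximizes the distance from $w_j$ to the set of $\{-1,0,1\}$-combinations of $w_{j_1},\dots,w_{j_{i-1}}$. These maximal distances do not increase. Let $g$ be the last of them.

Every $w_j$ is within $g$ of a $\{-1,0,1\}$-combination $\hat w_j$ of the $k$ pivot weights. So $\hat w\cdot x$ is a function of $k$ linear forms in $x$ with coefficients in $\{-1,0,1\}$, and $|w\cdot x-\hat w\cdot x|\le ng$. If $g>0$, then the pivots are distinct and their $2^k$ subset sums are pairwise at least $g$ apart. To see this, look at the last pivot on which two subsets differ. Let $M$ consist of the forms for all $\alpha h$ vectors $w_{v,\ell}$, and use $\hat w_{v,\ell}\cdot x^t$ as the substitute.

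Fix an auxiliary neuron, a time, and values for the $\alpha h$ auxiliary bits in its potential. Among the lags at which it uses a substitute, take one with the largest $g$. The true and simulated potentials differ by at most $hng$. So they give different bits only if $g>0$ and the true potential is within $hng$ of the noise. Condition on the noise and on all input bits except the $k$ pivot bits at the chosen lag. At most $2hn+1$ values of the pivot bits put the potential in this range, and each has probability at most $(1-\rho)^k$.

At the first disagreement between the two processes, the earlier auxiliary bits are the same in both. A union bound therefore limits the probability of a disagreement to $\alpha T\,2^{\alpha h}(2hn+1)(1-\rho)^k=n^{-\omega(1)}$.
\end{proof}

\subsection{Reduction to Low Dimension}

Fix a closed interval $I\subset(0,1)$ of positive width, with midpoint $p$, and a constant integer $d\ge2$. Fix a matrix $M\in\{-1,0,1\}^{m\times n}$ with $m\le n^{1/(20d)}$, and let $M_j$ be its $j$th column. Let $Q_r$ be the law of $Mx$ under $r$. We show that the effect of moving the rates on $Q_r$ is controlled by a small number of linear constraints.

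\begin{lemma}[Few Constraints]\label{lem:features}
For large $n$, there are a set $J_0$ of at least $n/3$ inputs, a dimension $F\le n^{1/10}$, and polynomial maps $v_j:[0,1]\to\R^F$ for $j\in J_0$, of degree less than $d$ and with $\norm{v_j(u)}_2^2\le n$, such that the following holds. Let $r$ move along a smooth path with $|\dot r_j|\le1$ for $j\in J_0$, and with $r_j=p$ for $j\notin J_0$. Then
\[
\norm{\dot Q_r}_1\le n\,\Big\|\sum_{j\in J_0}\dot r_j\,v_j(r_j)\Big\|_2+n^{2-d/3}.
\]
\end{lemma}
\begin{proof}
We work with signed measures on $\Z^m$ and write convolution as multiplication. The norm $\norm\cdot_1$ is submultiplicative. Let $W_j$ be the point mass at $M_j$, and put $\Delta_j=W_j-1$. Then $Q_r=\prod_j(1+r_j\Delta_j)$.

\spara{Step 1: Most columns barely move the background.}
For a set $G$ of inputs, let $B_G=\prod_{i\in G}(1+p\Delta_i)$. Let $G'$ be a set of inputs of rate $p$, and let $Z=\sum_{i\in G'}x_iM_i$. For $j\in G'$, the laws of $Z$ given $x_j=1$ and given $x_j=0$ differ by $\Delta_jB_{G'\setminus\{j\}}$. Pinsker's inequality gives
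\[
I(x_j;Z)\ge\tfrac12p(1-p)\,\norm{\Delta_jB_{G'\setminus\{j\}}}_1^2 .
\]
This use of entropy to control shifts is as in \cite{BDKY15}. The variable $Z$ takes at most $(2n+1)^m$ values. So by \eqref{eq:info}, a uniformly random set $G$ of size $\lfloor n/(2d)\rfloor$ and a uniformly random $j\notin G$ satisfy $\E\norm{\Delta_jB_G}_1^2=O(m\ln n/n)$. By Markov's inequality, $\norm{\Delta_jB_G}_1\le n^{-1/3}$ with probability $1-o(1)$.

Choosing $d$ disjoint sets of this size at random, we find $G_1,\dots,G_d$ and a set $J_0$ of at least $n/3$ other inputs such that $\norm{\Delta_jB_{G_i}}_1\le n^{-1/3}$ for all $j\in J_0$ and all $i$. With $B=B_{G_1}\cdots B_{G_d}$, it follows that
\begin{equation}\label{eq:dfold}
\norm{\Delta_{j_1}\cdots\Delta_{j_d}B}_1\le n^{-d/3}\qquad\text{for all }j_1,\dots,j_d\in J_0 .
\end{equation}

\spara{Step 2: A few columns generate the rest.}
Let $K\subseteq J_0$ be a maximal set whose columns have distinct subset sums. Then $|K|\le m\log_2(2n+1)$, so $(|K|+1)^d\le n^{1/10}$. By maximality, each $M_j$ with $j\in J_0$ is a $\{-1,0,1\}$-combination of the columns in $K$. Thus $W_j$ is a \emph{word} of length at most $|K|$ in the letters $W_i^{\pm1}$, $i\in K$.

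We have $W_i=1+\Delta_i$ and $W_i^{-1}=1-\Delta_iW_i^{-1}$. By telescoping, a word of length at most $k$ equals $1$ plus at most $k$ terms $\pm\Delta_iW'$, where $i\in K$ and $W'$ is again a word of length at most $k$. Iterate this $d$ times. The word becomes a polynomial of degree less than $d$ in $(\Delta_i)_{i\in K}$, with absolute coefficient sum at most $(k+1)^d$, plus at most $k^d$ terms $\pm\Delta_{i_1}\cdots\Delta_{i_d}W'$.

Apply this to the words $W_j^0,\dots,W_j^{d-1}$, and hence to the powers $\Delta_j,\dots,\Delta_j^{d-1}$. Let $\Phi$ be the list of the $F\le(|K|+1)^d$ monomials of degree less than $d$ in $(\Delta_i)_{i\in K}$. For $u\in[0,1]$ we obtain
\[
\nu_j(u):=\sum_{i=1}^{d-1}(-u)^{i-1}\Delta_j^{\,i}=\langle v_j(u),\Phi\rangle+R_j(u).
\]
Here $v_j$ is a polynomial map of degree less than $d$ with $\norm{v_j(u)}_2=O(n^{1/10})$. By \eqref{eq:dfold}, $\norm{R_j(u)B}_1=O(n^{1/10-d/3})$.

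\spara{Step 3: Differentiating.}
Write $Q_r=BP$, where $P$ is the product over the inputs outside $G_1\cup\dots\cup G_d$. Let $P_{-j}$ be $P$ without its $j$th factor. The identity $\Delta_j=\nu_j(u)(1+u\Delta_j)+(-u)^{d-1}\Delta_j^d$ gives
\[
\dot Q_r=\sum_{j\in J_0}\dot r_j\Delta_jBP_{-j}
=\Big\langle\sum_j\dot r_jv_j(r_j),\Phi\Big\rangle BP+\sum_j\dot r_j\Big(R_j(r_j)BP+(-r_j)^{d-1}\Delta_j^dBP_{-j}\Big).
\]
Each monomial has norm at most $2^d$, and $2^d\sqrt F\le n$. This bounds the first term. The second has norm $O(n^{11/10-d/3})$, by Step 2 and \eqref{eq:dfold}.
\end{proof}

\subsection{Cancelling a Change of Rates}

We now satisfy these constraints while raising one or two rates by a constant. The first step of the proof is the outlier removal argument of Dunagan and Vempala \cite{DV04}.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $b\in(0,1)$. For large $n$, there are a set $J$ with $|J|\ge n/4$ and vectors $r^S$, for all $S\subseteq J$ with $|S|\le2$, with the following properties. The coordinates of $r^S$ equal $b$ on $S$ and lie in $I$ elsewhere. Outside $S$, $r^S-r^\emptyset$ has Euclidean norm at most $n^{-1/4}$. Finally, $\norm{Q_{r^S}-Q_{r^\emptyset}}_1\le2n^{2-d/3}$.
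\end{lemma}
\begin{proof}
Take $J_0$, $F$ and $v_j$ from Lemma \ref{lem:features}. Let $u$ be uniform on the middle third of $I$. All norms on a finite-dimensional space are equivalent, so there is a constant $A$ such that every real polynomial $g$ of degree less than $d$ satisfies
\begin{equation}\label{eq:poly}
\sup_{[0,1]}\big(g^2+(g')^2\big)\le A\,\E\,g(u)^2 .
\end{equation}

\spara{Step 1: Removing outliers.}
Let $V_j=\E\,v_j(u)v_j(u)^\top$, and for $J\subseteq J_0$ let $V(J)=n^{-2d}\,\mathrm{Id}+\sum_{j\in J}V_j$. Starting from $J=J_0$, repeatedly delete an index $j$ with $\operatorname{tr}(V(J)^{-1}V_j)>n^{-2/3}$. Each deletion multiplies $\det V(J)$ by at most $\exp(-n^{-2/3})$. The determinant always lies between $n^{-2dF}$ and $(n^2+1)^F$. So there are $O(Fn^{2/3}\ln n)=o(n)$ deletions, and the final set has $|J|\ge n/4$. Put $V=V(J)$. Applying \eqref{eq:poly} to each coordinate of $V^{-1/2}v_j$ gives
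\begin{equation}\label{eq:lev}
\norm{V^{-1/2}v_j(z)}_2^2\le An^{-2/3}\qquad\text{for all }j\in J,\ z\in[0,1].
\end{equation}

\spara{Step 2: Choosing $r^\emptyset$.}
Let $u_j$, for $j\in J$, be independent copies of $u$. By independence and \eqref{eq:lev}, the matrix
\[
V^{-1/2}\sum_{j\in J}\big(v_j(u_j)v_j(u_j)^\top-V_j\big)\,V^{-1/2}
\]
has expected squared Frobenius norm at most $n(An^{-2/3})^2=o(1)$. Fix values $u_j$ for which its norm is $o(1)$. Let $r_j^\emptyset=u_j$ for $j\in J$, and $r_j^\emptyset=p$ otherwise.

Fix $S\subseteq J$ with $|S|\le 2$, and put
\[
G(r)=n^{-2d}\,\mathrm{Id}+\sum_{j\in J\setminus S}v_j(r_j)v_j(r_j)^\top .
\]
By the choice of the $u_j$ and by \eqref{eq:lev}, $G(r^\emptyset)\succeq(1-o(1))V$. Let $\Omega$ be the region where $|r_j-u_j|\le n^{-1/4}$ for all $j\in J\setminus S$. For $r\in\Omega$ and $\zeta\in\R^F$, \eqref{eq:poly} gives
\[
\sum_{j\in J\setminus S}\langle\zeta,v_j(r_j)-v_j(u_j)\rangle^2\le An^{-1/2}\,\zeta^\top V\zeta .
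\]
By the triangle inequality, $G(r)\succeq V/2$ throughout $\Omega$.

\spara{Step 3: Moving the rates.}
We let $r$ evolve from $r^\emptyset$ for one unit of time. The coordinates outside $J$ stay fixed. For $i\in S$, set $\dot r_i=b-u_i$. For $j\in J\setminus S$, set
\[
\dot r_j=-\langle\zeta,v_j(r_j)\rangle,\qquad\text{where}\quad \zeta=G(r)^{-1}\psi,\quad \psi=\sum_{i\in S}\dot r_iv_i(r_i).
\]
This is a smooth differential equation, and it gives $\sum_{j\in J}\dot r_jv_j(r_j)=n^{-2d}\zeta$. While $r\in\Omega$, \eqref{eq:lev} implies
\[
n^{-2d}\norm\zeta_2^2+\sum_{j\in J\setminus S}\dot r_j^2=\zeta^\top G(r)\zeta=\psi^\top G(r)^{-1}\psi\le2\norm{V^{-1/2}\psi}_2^2\le8An^{-2/3}.
\]
So the coordinates outside $S$ move at Euclidean speed $O(n^{-1/3})$. The solution therefore stays in $\Omega$ and exists for the whole unit of time, and those coordinates stay in $I$. The same inequality gives $\norm{n^{-2d}\zeta}_2\le n^{-d}$. Let $r^S$ be the endpoint. By Lemma \ref{lem:features}, $\norm{\dot Q_r}_1\le n^{1-d}+n^{2-d/3}$ along the path, which proves the last property.
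\end{proof}

\subsection{Completing the Analysis}

\begin{proof}[Proof of Theorem \ref{thm:lower2}]
Let $d=\lceil3\sigma\rceil+9$ and $\gamma_0=1/(60d)$. Suppose that $T\le n^{\varphi-2\epsilon}$ for some $\epsilon>0$ and infinitely many $n$, and put $\tau=\varphi-\epsilon$. There is an $l$ such that $E_{1+\sigma}(a_l,b_l)\ge\varphi$ or $E_\sigma(b_l,a_l)\ge\varphi$. The function $E_s$ is continuous in both rates, and $I_{l-1}$ has positive width. So (a) or (b) of Lemma \ref{lem:criterion} holds on a fixed interval $I\subseteq I_{l-1}$ of positive width that ends at $a_l$.

Take the scheme of Lemma \ref{lem:linear}, which satisfies (H2). Since $\alpha\le n^{\gamma_0}$, its matrix has $m\le n^{1/(20d)}$ rows for large $n$. Lemma \ref{lem:cancel} with $b=b_l$ gives vectors that satisfy (H1). The $T\le n^\sigma$ summaries are independent, so $\mathrm{TV}(S,S')\le2Tn^{2-d/3}\le2/n$ for all $S$ and $S'$. This is (H3), and it contradicts Lemma \ref{lem:criterion}.
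\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

The threshold comes from the conflict between keeping a decision and staying able to revise it. Our network can search in logarithmic time with any logarithmic history. But once the outputs are committed to displaying a result, they cannot accumulate evidence against it, and a polynomially sublinear set of auxiliary neurons cannot do so quickly on their behalf. Several questions remain.

\subsection{Larger Networks}

Theorems \ref{thm:lower1} and \ref{thm:lower2} do not determine the exponent when $\alpha$ exceeds both $n^{\gamma_0}$ and $n^{1-\varphi}$. For bands that are single points, they do not determine it when $\alpha$ exceeds $n^{1-\varphi}$. We also do not know the width of the transition around $\eta^*\ln n$.

\subsection{Variations on the Problem}

One could replace the bands by the promise that the largest rate exceeds all others by a fixed margin. The hardest change may then move two rates at once, and the exact threshold would depend on whether the outputs can test pairs of inputs. It would also be interesting to find the threshold for selecting $k$ winners when $k$ grows with $n$, for correlated inputs, and for neurons whose history weights must decay exponentially.

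\end{document}
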